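# The Canonical Representation Hypothesis Holds at Minimum-Norm Stable Minima of Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Canonical Representation Hypothesis (CRH) asserts six alignment relations between the representations, neuron gradients and weights of a trained layer. We derive all six for deep ReLU networks on arbitrary binary-labelled data from one selection principle: among the interpolating networks at which SGD is linearly stable, take one of least norm. For every batch size $B\ge2$ and a whole interval of learning rates, the average layer of such a network becomes exactly canonical as the depth $L$ and then the sample size grow. For large $B$, this interval runs from $O(1/L)$ to the largest stable learning rate. The six matrices become multiples of orthogonal projections, and the data collapse onto orthogonal directions of equal mass. Up to a bounded error, the number of directions is an explicit function of the learning rate, depth and batch size. The conclusion fails without minibatch noise or without norm minimization.

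## 1 Introduction

Ziyin, Chuang, Galanti and Poggio (2025) proposed that the representation moment $H$, gradient moment $G$ and weight Gram matrix $Z$ of most trained layers satisfy

$$H\propto G\propto Z$$

on both the input and the output side. They attributed this to a balance of gradient noise and regularization, and asked under which rigorous assumptions it can be proved.

Their derivation assumes that activation and gradient norms are constant over the data. It also imposes several stationarity conditions which, as they point out, jointly force the update to have zero variance. It therefore leaves open whether noise and regularization actually select canonical layers in a nonlinear network, and what rank those layers would have.

We give each ingredient its standard meaning at a zero-loss solution. Noise excludes the minima at which SGD is unstable, and vanishing weight decay selects the least norm among the rest. Nothing is assumed about the hidden layers.

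The contributions are:

1. A proof of all six relations for these networks, with an error bound valid at every depth and width (Section 4).
2. A law for the rank of the representation, which is about $\eta L/2$ for learning rate $\eta$ and large batches (Section 4).
3. A local rigidity theorem for arbitrary ReLU interpolants, and examples showing that both noise and regularization are needed (Section 5).

Section 6 relates the results to neural collapse. All proofs are in Appendix A.

## 2 Related Works

Ziyin, Xu and Chuang (2025) derive balance equations from the symmetries of an effective loss. These give matrix alignment where two weight matrices are multiplied directly, and layerwise or neuronwise scalar balance across a ReLU. Xu et al. (2026) solve a deep linear model exactly. Our argument gives matrix alignment across the nonlinearity.

The closest nonlinear result is due to Jacot (2023), following Timor et al. (2023). He shows that if the squared norm per layer is close to the Jacobian rank, most weight matrices are close to partial isometries. He also uses learning rates of order $1/L$ to keep activations bounded. There the rank belongs to the learned function, and $H$ and $G$ are not shown to align. Here the Jacobian has rank one and the rank is created by the optimizer.

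Neural collapse (Papyan et al., 2020) is an instance of the CRH. Under weight decay alone, its deep multiclass version loses to solutions of lower rank (Súkeník et al., 2024).

Several tools come from earlier work.

- Mean-square stability was developed by Wu et al. (2018), Ma and Ying (2021), and Mulayoff and Michaeli (2024). The spectral sum in Lemma 1 is a finite-batch form of the one in Paquette et al. (2021) and Agarwala and Pennington (2024).
- Bounding sharpness by Cauchy–Schwarz and AM–GM follows Mulayoff and Michaeli (2020) and Wen et al. (2023).
- The block structure of nonnegative idempotent matrices (Flor, 1969) motivates Theorem 3.

## 3 Canonical Representation Hypothesis

The training set consists of $N\ge2$ distinct unit vectors $x_i$ with arbitrary labels $y_i=\pm1$, and $\mathbb E$ is the average over it. The network is

$$h_0=x,\qquad z_l=W_lh_{l-1},\qquad h_l=\sigma(z_l)\ \ (l<L),\qquad f=h_L=z_L\in\mathbb R,$$

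where $\sigma$ is the ReLU. The loss is $\frac12(f-y)^2$. We call $\theta=(W_1,\dots,W_L)$ an **interpolant** if $f(x_i)=y_i$ for all $i$ and no preactivation vanishes on the data.

For layer $l$, put $h_a=h_{l-1}$, $h_b=z_l$ and $g_c=\nabla_{h_c}f$ for $c\in\{a,b\}$. The loss gradient is a scalar multiple of $g_c$. As in the experiments of Ziyin, Chuang, Galanti and Poggio, each vector is normalized, $\hat v=v/\|v\|$. As in their hypothesis, we use uncentered moments:

$$H_c=\mathbb E[\hat h_c\hat h_c^\top],\quad G_c=\mathbb E[\hat g_c\hat g_c^\top],\quad Z_a=\frac{W_l^\top W_l}{\|W_l\|_F^2},\quad Z_b=\frac{W_lW_l^\top}{\|W_l\|_F^2}.$$

All six matrices have trace one. The **defect** of layer $l$ at rank $r$ is

$$d_l(r)=\min\Big\{1,\ \inf_{P_a,P_b}\ \max_{c}\ \max_{X\in\{H_c,G_c,Z_c\}}\|rX-P_c\|_F^2\Big\},$$

where $P_a,P_b$ are orthogonal projections of rank $r$. Thus $d_l(r)=0$ means that $H_c=G_c=Z_c=P_c/r$ on both sides, which is the full CRH.

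Let $\phi_i=y_i\nabla_\theta f(x_i)$. Near an interpolant, SGD with $B$ independent uniform samples per batch linearizes to

$$\delta_{n+1}=\Big(I-\frac\eta B\sum_{i\in\text{batch}}\phi_i\phi_i^\top\Big)\delta_n .$$

The interpolant is **stable** if the mean square of $\delta_n$ stays bounded for every $\delta_0$.

We write $\tau=\eta L/2$. Fix the data, $B$ and $\tau$, and choose at each depth any hidden widths of at least $3N$. A sequence of stable interpolants $\theta_L$ is **minimal** if $\|\theta_L\|^2$ is within $o(L)$ of the infimum over stable interpolants of the same architecture.

## 4 Stability and Regularization Lead to Alignment

**Notation.** $\operatorname{Av}$ denotes an average over layers, or over a distribution of layers. Put

$$u_l=\hat h_l,\qquad \rho_l=\frac{\|h_l\|}{\|h_{l-1}\|},\qquad a_l=y\|h_{l-1}\|\nabla_{z_l}f .$$

The $l$-th block of $\phi$ is $a_lu_{l-1}^\top$, and $M_l$ denotes its mean. Euler's identity for homogeneous functions and interpolation give

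$$\langle a_l,u_l\rangle=1/\rho_l,\qquad \langle W_l,a_lu_{l-1}^\top\rangle=1,\qquad \textstyle\prod_l\rho_l=1. \tag{1}$$

Define

$$q_l=\mathbb E\log\rho_l^2,\quad \alpha_l=e^{q_l}\mathbb E\|a_l\|^2-1,\quad \beta_l=\|W_l\|_F^2\|M_l\|_F^2-1,\quad k_l=e^{-q_l}\|W_l\|_F^2 .$$

By (1), Cauchy–Schwarz and Jensen, $\operatorname{Av}q_l=0$ and $\alpha_l,\beta_l\ge0$. Also $k_l\ge1$, since $\rho_l\le\|W_l\|_F$. Three global quantities matter:

$$k=\frac{\|\theta\|^2}L,\qquad t=\frac{\mathbb E\|\phi\|^2}L=\operatorname{Av}\,(1+\alpha_l)e^{-q_l},\qquad \mu=\frac{\|\mathbb E\phi\|^2}L=\operatorname{Av}\frac{1+\beta_l}{\|W_l\|_F^2}. \tag{2}$$

**The balance.** Equation (2) gives $t\ge1$ and $k\mu\ge1$. Equality in the first makes each gradient parallel to its activation. Equality in the second makes each weight matrix proportional to its mean gradient.

Stability couples the two. For $B\ge2$ let

$$\chi(\lambda)=\frac{\lambda}{B-(B-1)\lambda},\qquad \Phi(t,\mu)=\chi(\tau\mu)+(N-1)\,\chi\Big(\frac{\tau(t-\mu)}{N-1}\Big),$$

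with $\chi=+\infty$ from its pole onward. We show that every stable interpolant has $\Phi(t,\mu)\le1$. Lowering the norm raises $\mu$, which stability permits only if $t$ is lowered. Both inequalities are thus pushed toward equality.

**The rank.** No interpolant is stable when $\tau>\tau_{\max}=NB/(N+B-1)$. For $1\le\tau\le\tau_{\max}$, let $\kappa\in[1,N]$ be the unique solution of

$$\Phi(1,1/\kappa)=1 .$$

Always $\kappa\ge\tau$. For fixed $\tau<B$ and $N\to\infty$,

$$\kappa\to\frac{(B-1)\tau}{2B}\left(1+\sqrt{1+\frac{4B}{(B-1)(B-\tau)}}\right). \tag{3}$$

**Theorem 1 (Canonical representations).** *There are absolute constants $\kappa_0$ and $C$ with the following property. Suppose $B\ge2$, $\kappa\ge\kappa_0$ and $N\ge B\kappa^2$. Then there is $k_*=k_*(N,B,\tau)\in[\kappa,\kappa+1/\kappa]$ such that, for every training set:*

1. *At every depth and width, every stable interpolant has $k\ge\kappa$, and there are integers $r_l$ with*
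$$\operatorname{Av}d_l(r_l)\le C\Big[B^2(k-k_*)_++\frac{\kappa^2(\kappa+B^2)}{N^2}+\frac1L\Big].$$
2. *With hidden widths at least $3N$, stable interpolants exist for all large $L$, and every minimal sequence has $\limsup k\le k_*$.*
3. *Every minimal sequence satisfies*
$$\limsup_{L\to\infty}\operatorname{Av}d_l(r_l)\le \frac{C\kappa^2(\kappa+B^2)}{N^2},\qquad \limsup_{L\to\infty}\operatorname{Av}\,(r_l-\kappa)^2\le C .$$

At fixed $B$ and $\tau<B$, the defect in part 3 tends to zero as $N\to\infty$. The theorem then covers every learning rate with $2\kappa_0\le\eta L<2B$. Since (3) diverges as $\tau\uparrow B$, it covers a nonempty interval even for $B=2$.

At special learning rates, neither $\kappa$ nor $N$ needs to be large.

**Theorem 2.** *Let $B\ge2$, and let $\kappa$ be an integer dividing $N$ with $2\le\kappa<N$. Every minimal sequence has $k\to\kappa$ and $\operatorname{Av}d_l(\kappa)\to0$.*

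## 5 Rigidity and CRH Breaking

Both theorems rest on a local statement that involves neither stability nor optimality.

**Theorem 3 (Rigidity and quantization).** *There are absolute constants $c_0\in(0,1)$ and $C$ with the following property. Take any interpolant, $3\le l\le L-3$ and $0\le\epsilon\le c_0$. Suppose that for all $j,j'\in\{l-2,\dots,l+2\}$,*

$$k_j(\alpha_j+\beta_j)\le\epsilon^2,\qquad k_j/k_{j'}\le e^{c_0}.$$

*Then there is an integer $r\ge1$ with $d_l(r)\le C\epsilon^2$ and $|k_l-r|\le C\epsilon^2$.*

Because ranks are integers, $t=1$ and $k\mu=1$ cannot both be approached at a general learning rate. A noncanonical network might be expected to exploit this gap. The quadratic bound on $|k_l-r|$ prevents it: rounding every layer to a canonical one costs much less than the misalignment it removes.

The CRH does break if either ingredient is removed.

**Proposition 1.** *Let the hidden widths be at least $3N$.*

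1. *(No noise.) Let $j\ge2$, $2j\mid N$ and $0<\tau<j$. Stability under full-batch gradient descent forces $k\ge\tau$. There are such stable interpolants with $k\to j$ for which the cosine between $H_c$ and $G_c$ is at most $2/\sqrt j$ in all but six layers.*
2. *(No regularization.) For $B\ge2$ and $2\le\kappa<N$, there are SGD-stable interpolants for which the cosine between $Z_b$ and $G_b$ is arbitrarily small in all but $O(1)$ layers.*

In part 1, $\tau$ may be arbitrarily close to $j$. Without noise, a nearly minimal norm therefore does not imply alignment.

## 6 Insights

### 6.1 Collapse onto orthogonal directions

Suppose $l\ge2$ and $d_l(r)\le\xi^2<1$. Let $c_{ij}\in[0,1]$ be the cosine between $h_{l-1}(x_i)$ and $h_{l-1}(x_j)$. Then

$$r\,\mathbb E c_{ij}\le\|rH_a\|\le1+\xi,\qquad r\,\mathbb Ec_{ij}^2=r\|H_a\|_F^2\ge1-2\xi .$$

Hence $r\,\mathbb E[c_{ij}(1-c_{ij})]\le3\xi$. At $\xi=0$, the data occupy $r$ orthogonal directions with $N/r$ samples on each. This is the geometry of neural collapse. The number of clusters, however, is set by the optimizer, and the clusters need not be classes.

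### 6.2 Stability opposes the low-rank bias

Depth and weight decay favor low rank. But a canonical layer of rank $r$ and unit gain contributes curvature $1/r$ along its own weights, so too low a rank is unstable. Equation (3) is the point where these effects balance. It gives $\kappa\approx\eta L/2$ when $B-\tau$ is large.

## 7 Conclusion

Stability and norm minimization together imply the full CRH in deep ReLU networks and determine its rank. The result characterizes selected minima; it does not prove that SGD with weight decay converges to them. It concerns bias-free networks, scalar labels and normalized moments. The depth needed in parts 2 and 3 of Theorem 1 depends on the data, and we have not computed it or $\kappa_0$.

## A Theory and Proofs

For matrices, $\|\cdot\|$ is the operator norm and $\preceq$ is the semidefinite order. The symbols $\le$, $|\cdot|$ and $(\cdot)_\pm$ act entrywise. Positive absolute constants $c,C$ may change from line to line.

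### A.1 Stability

The function $\chi$ is increasing and strictly convex below its pole. It satisfies $\chi(0)=0$, $\chi(1)=1$ and $1/B\le\chi'\le B$ on $[0,1]$. Let $\Gamma_{ij}=\frac{\eta}{2N}\langle\phi_i,\phi_j\rangle$.

**Lemma 1.** *A stable interpolant has $\Gamma\preceq I$ and $\operatorname{Tr}\chi(\Gamma)\le1$. Conversely, an interpolant is stable if $\Gamma\preceq I$ and $\chi(\Gamma)_{ii}\le1/N$ for all $i$.*

*Proof.* Put $\psi_i=\sqrt{\eta/2}\,\phi_i$ and $S=\mathbb E[\psi\psi^\top]$, which has the same nonzero spectrum as $\Gamma$. The mean of $\delta_n$ is $(I-2S)^n\delta_0$, so stability gives $S\preceq I$.

Second moments evolve by the self-adjoint map

$$Q(\Sigma)=\Sigma-2(S\Sigma+\Sigma S)+4(1-\tfrac1B)S\Sigma S+\tfrac4B\mathbb E[(\psi^\top\Sigma\psi)\psi\psi^\top].$$

Take $\Sigma=(I-(1-\frac1B)S)^{-1}\succ0$ and $\omega_i=\psi_i^\top\Sigma\psi_i/B=N\chi(\Gamma)_{ii}$. Then

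$$\Sigma-Q(\Sigma)=4\,\mathbb E[(1-\omega)\psi\psi^\top].$$

Under stability the powers of $Q$ are bounded on symmetric matrices, so $\langle\Sigma,\Sigma-Q(\Sigma)\rangle\ge0$. Thus $\mathbb E\omega\ge\mathbb E\omega^2$, and $\operatorname{Tr}\chi(\Gamma)=\mathbb E\omega\le1$.

Conversely, if all $\omega_i\le1$, the mean of $\delta_n^\top\Sigma\delta_n$ is nonincreasing. ∎

Let $\mathcal R=\{(t,\mu):t/N<\mu\le t\}$. At a point of $\mathcal R$ where $\Phi\le1$, the two arguments of $\chi$ in $\Phi$ satisfy $0\le\lambda'<\lambda\le1$. Since $\partial_t\Phi=\tau\chi'(\lambda')$ and $\partial_\mu\Phi=\tau(\chi'(\lambda)-\chi'(\lambda'))$,

$$0<\partial_\mu\Phi\le B^2\partial_t\Phi. \tag{4}$$

Let $\bar k$ be the geometric mean of the $\|W_l\|_F^2$.

**Lemma 2.** *A stable interpolant has $\Phi(t,\mu)\le1$, and so $\tau\le\tau_{\max}$. If $\kappa<N$, then*

$$\kappa\le1/\mu\le\bar k\le k,\qquad 0\le t-1\le B^2(1/\kappa-\mu).$$

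*Proof.* We have $\operatorname{Tr}\Gamma=\tau t$ and $\mathbf 1^\top\Gamma\mathbf 1/N=\tau\mu$. Jensen's inequality in an orthonormal basis containing $\mathbf 1/\sqrt N$ gives

$$1\ge\operatorname{Tr}\chi(\Gamma)\ge\Phi(t,\mu)\ge N\chi(\tau t/N).$$

By (2) and AM–GM, $t\ge1$ and $1/\mu\le\bar k\le k$. In particular $\tau\le\tau_{\max}$.

The convex function $\Phi$ lies above its tangent plane at $(1,1/\kappa)$. With derivatives taken there, $(t-1)\partial_t\Phi+(\mu-1/\kappa)\partial_\mu\Phi\le0$. Now apply (4). ∎

**Lemma 3.** *Let $(t,\mu),(t',\mu')\in\mathcal R$ and $\Phi(t,\mu)\le1$. Then $\Phi(t',\mu')<1$ in either of the following cases:*

- *$t'\le t$ and $\mu'<\mu$;*
- *$t'-t+B^2(\mu'-\mu)_+<0$.*

*Proof.* By (4), along the segment from $(t,\mu)$ to $(t',\mu')$ the derivative of $\Phi$ is negative wherever $\Phi\le1$. So $\Phi$ decreases throughout. ∎

### A.2 Proof of Theorem 3

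In this subsection the constants $C$ do not depend on $c_0$, which is chosen small.

Replace each $W_j$ by $e^{-q_j/2}W_j$. This preserves $f$, the six normalized matrices, and $\alpha_j,\beta_j,k_j$. We may therefore assume that all $q_j=0$, so $\|W_j\|_F^2=k_j$. Jensen's inequality gives $\mathbb E\langle a_j,u_j\rangle\ge1$. Expanding squares and using (1),

$$\mathbb E\|a_j-u_j\|^2\le\alpha_j,\qquad 0\le\mathbb E\langle a_j-u_j,u_j\rangle\le\frac{\alpha_j}2,\qquad \|W_j-k_jM_j\|_F^2=k_j\beta_j. \tag{5}$$

For a layer $j$, let $U,V,A$ have one row per sample, equal to $\sqrt{k_j/N}$ times $u_{j-1},u_j,a_j$ respectively. Write $W=W_j$. For $l-1\le j\le l+2$ we have $U,V\ge0$ and

$$A=V+F,\qquad W=A^\top U+E,\qquad \|F\|_F,\|E\|_F\le\epsilon .$$

**Step 1: $\|U\|\le1+C\epsilon$ for $l-1\le j\le l+2$.**

Let $\gamma$ be $W^\top a_j$ with the coordinates of inactive neurons set to zero. By backpropagation, $\gamma$ is a positive multiple of $a_{j-1}$, and $\langle\gamma,u_{j-1}\rangle=1$. If $\vartheta$ is its angle to $u_{j-1}$, then

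$$\|(u_{j-1}-|\gamma|)_+\|\le\min(1,\tan\vartheta)\le\sqrt2\sin\vartheta\le\sqrt2\|a_{j-1}-u_{j-1}\|.$$

Consequently

$$U\le|AW|+R_1,\qquad\|R_1\|_F\le2\epsilon. \tag{6}$$

By (1), $|\rho_j-1|\le\rho_j\|a_j-u_j\|$. Samples with $\rho_j>2$ therefore have $\|a_j-u_j\|>1/2$. Their rows have total Frobenius norm at most $2\epsilon$ in $U$ and $3\epsilon$ in $A$. Set these rows to zero, and mark the resulting matrices by a subscript $0$. Then

$$W=A_0^\top U_0+E_0,\qquad U_0W^\top\le\sigma(U_0W^\top)=V_0+R_2,\qquad \|E_0\|_F,\|R_2\|_F\le2\epsilon. \tag{7}$$

Let $s=\|U_0\|$. We may assume $s\ge1$. By Perron–Frobenius there are unit vectors $w,b\ge0$ with $U_0b=sw$ and $U_0^\top w=sb$. Put $\nu=\|V_0^\top w\|$.

We have $|W|\le|A_0|^\top U_0+|E_0|$ and $\||A_0|^\top w\|\le\nu+\epsilon$. Testing (6) against $w$ and $b$ gives

$$s\le(\nu+\epsilon)\big(s(\nu+\epsilon)+2\epsilon\big)+2\epsilon ,$$

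so $\nu\ge1/2$.

Testing the inequality in (7) against $w$ gives $sWb\le V_0^\top w+R_2^\top w$. Substituting $Wb=s(V_0+F_0)^\top w+E_0b$ yields

$$0\le(s^2-1)V_0^\top w\le R_2^\top w-s^2F_0^\top w-sE_0b .$$

Hence $(s^2-1)\nu\le5s^2\epsilon$, so $s\le1+C\epsilon$. Finally $\|U\|\le s+2\epsilon$.

**Step 2: a spectral gap for $l-1\le j\le l+1$.**

Put $K=UU^\top$ and $K'=VV^\top$. Both are entrywise nonnegative with trace $k_j$. Step 1 at layer $j+1$ gives $\|K'\|\le1+Cc_0$. Therefore

$$\rho_j\le\|W\|\le C,\qquad \|W-V^\top U\|_F\le C\epsilon,\qquad \|\sigma(UW^\top)-V\|_F\le C\epsilon .$$

In Frobenius norm, $UW^\top$ is within $C\epsilon$ of $KV\ge0$, and $AW$ is within $C\epsilon$ of $K'U\ge0$. Together with (6), this gives

$$\|(K-I)V\|_F\le C\epsilon,\qquad U\le K'U+R,\qquad\|R\|_F\le C\epsilon. \tag{8}$$

In particular $\|KK'-K'\|_F\le C\epsilon$. Multiplying the entrywise inequality in (8) by $U^\top\ge0$ shows that $Y=K'-K$ has $\|Y_-\|_F\le C\epsilon$.

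Let $w\ge0$ be a unit Perron vector of $Y_+$, with eigenvalue $\delta=\|Y_+\|$, and put $w'=K'w$. Since $K'\ge Y_+$, we have $w'\ge\delta w$, and hence $w'^\top Y_+w'\ge\delta^3$.

On the other hand, $\|Kw'-w'\|\le C\epsilon$ and $\|K'\|\le1+Cc_0$ give $w'^\top Yw'\le Cc_0$. Thus $\delta^3\le Cc_0$, and $\|K'-K\|\le Cc_0^{1/3}$. It follows that

$$\|K^2-K\|\le\|K(K-K')\|+\|KK'-K'\|+\|K'-K\|\le Cc_0^{1/3}.$$

For small $c_0$, the spectra of $K$ and $K'$ lie within $1/10$ of $\{0,1\}$, with the same number $r$ of eigenvalues near $1$. Let $P,P'$ be the corresponding spectral projections. We may also assume $\|K'-P\|\le1/5$.

Split the first bound of (8) along $P$ and $I-P$, and use $PK'P\succeq\frac45P$. This gives

$$\operatorname{Tr}[(I-P)K']\le C\epsilon^2,\qquad\|(K-I)P\|_F\le C\epsilon. \tag{9}$$

In particular $r\ge1$, because $\operatorname{Tr}K'\ge1$. The projection $P'$ maximizes the trace against $K'$ among projections of rank $r$, and $P'\preceq\frac{10}9K'$. Therefore

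$$\operatorname{Tr}[(I-P')K']\le C\epsilon^2,\qquad\|P-P'\|_F^2=2\operatorname{Tr}[(I-P)P']\le C\epsilon^2. \tag{10}$$

**Step 3: quantization.**

Now take $j=l$, and put $\lambda=k_l/k_{l+1}$. The matrix $K'/\lambda$ is the $K$ of layer $l+1$. By (9) at that layer and (10) at this one,

$$\|K'-\lambda P\|_F\le C\epsilon .$$

Similarly, (10) at layer $l-1$ gives $\operatorname{Tr}[(I-P)K]\le C\epsilon^2$. Combining these with (9),

$$\operatorname{Tr}[(K-I)K']=\lambda\operatorname{Tr}[(K-I)P]+O(\epsilon^2)=\lambda(k_l-r)+O(\epsilon^2).$$

We also have

$$k_l(1+\beta_l)=\|A^\top U\|_F^2=\operatorname{Tr}[KK']+2\langle F,KV\rangle+\|F^\top U\|_F^2 .$$

By (8) and (5), $\langle F,KV\rangle=\langle F,V\rangle+O(\epsilon^2)=O(\epsilon^2)$. So $\operatorname{Tr}[(K-I)K']=O(\epsilon^2)$, and $|k_l-r|\le C\epsilon^2$.

**Step 4: the six relations.**

Write $X\approx X'$ for $\|X-X'\|_F\le C\epsilon$. The bounds above give $K\approx P$ and $PU\approx U$. Since $\operatorname{Tr}[PK']=r+O(\epsilon^2)$, they also give $|\lambda-1|\sqrt r\le C\epsilon$, so $K'\approx P$. Hence

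$$A\approx V,\qquad UW^\top\approx KV\approx V,\qquad AW\approx K'U\approx U .$$

For a unit vector $u$ we have $\|\hat v-u\|\le2\|v-u\|$. These approximations thus persist when every row is rescaled to length $\sqrt{k_l/N}$. Taking Gram matrices,

$$k_lG_b\approx k_lH_b\approx V^\top V,\qquad k_lG_a\approx k_lH_a=U^\top U .$$

Moreover $k_lZ_b\approx V^\top KV\approx V^\top V$ and $k_lZ_a\approx U^\top K'U\approx U^\top U$.

The matrices $U^\top U$ and $V^\top V$ have the nonzero spectra of $K$ and $K'$, so each is within $C\epsilon$ of a projection of rank $r$. Replacing $k_l$ by $r$ costs $O(\epsilon^2)$. ∎

### A.3 Stable canonical networks

**Lemma 4.** *Let $u_1,\dots,u_N$ be distinct unit vectors. Let $b_i$ satisfy $\langle b_i,u_i\rangle=1$ and $\langle b_i,u_j\rangle\ne0$ for all $j$, and let $v_i$ be arbitrary vectors. There is a ReLU network with three weight matrices and hidden widths $3N,N$ that equals $u\mapsto v_i\langle b_i,u\rangle$ near each $u_i$. Its hidden preactivations are nonzero at these points.*

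*Proof.* A generic linear map to the plane sends the $u_i$ to nonzero vectors with distinct directions. A narrow wedge around the image of $u_i$ gives two linear forms $\ell_i^\pm$ that are nonzero at every $u_j$ and are both negative at $u_j$ only for $j=i$. Let the second hidden layer compute

$$\sigma\big(\sigma(\langle b_i,u\rangle)-R\sigma(\ell_i^+u)-R\sigma(\ell_i^-u)\big),\qquad i=1,\dots,N,$$

with $R$ large. Let the last matrix have columns $v_i$. ∎

Call a partition of the samples *balanced* if its part sizes differ by at most one. Let $m_r$ be the sum of the squared masses of the parts of a balanced partition into $r$ parts. It is strictly decreasing in $r\le N$, and

$$\frac1r\le m_r\le\frac1r+\frac r{4N^2}. \tag{11}$$

A **mixture** is a finitely supported distribution of pairs $(r,q)$, with integer $2\le r\le N$ and $\operatorname{Av}q=0$. Put

$$k'=\operatorname{Av}re^q,\qquad t'=\operatorname{Av}e^{-q},\qquad\mu'=\operatorname{Av}m_re^{-q}.$$

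Define $k_*$ as the infimum of $k'$ over mixtures with $\Phi(t',\mu')<1$.

**Lemma 5.** *For every such mixture, and hidden widths at least $3N$, there are stable interpolants at all large depths with $k\to k'$.*

*Proof.* Split the probability of each atom $(r,q)$ equally among all balanced partitions $\pi$ into $r$ parts. For each resulting triple $(r,q,\pi)$, of probability $w$, form a segment of $wL+O(1)$ layers with weights $e^{q/2}I_r$. In this segment, represent sample $i$ by a unit vector $u_i$ within $\xi$ of the basis vector $e_{\pi(i)}$. Since $r\ge2$, these vectors can be chosen distinct and with strictly positive entries.

Use Lemma 4 to connect the inputs to the first segment, each segment to the next, and the last segment to the labels. Take $b_i=u_i$ when leaving a segment, and generic $b_i$ with $\langle b_i,x_i\rangle=1$ at the input. Since $\operatorname{Av}q=0$, the total gain is $e^{O(1)}$. Remove it by rescaling the last layer.

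Fill the unused width as follows. Extra neurons beyond the first layer get tiny negative incoming weights, so they are strictly inactive. Extra first-layer neurons get tiny generic weights. No extra neuron feeds an original one. The effect on the norm and on $\Gamma$ is arbitrarily small.

Inside a segment, the block of $\phi_i$ is $e^{-q/2}b_iu_i^\top$. By homogeneity, the boundedly many connecting layers contribute $O(1)$ to $\|\theta\|^2$ and to $\langle\phi_i,\phi_j\rangle$ at fixed $\xi$. Thus $k\to k'$.

Letting $L\to\infty$ and then $\xi\to0$, the matrix $\Gamma$ tends to a permutation-invariant $\Gamma_\infty$ with trace $\tau t'$ and eigenvalue $\tau\mu'$ on $\mathbf 1$. Therefore $\chi(\Gamma_\infty)$ has constant diagonal $\Phi(t',\mu')/N<1/N$, and $\Gamma_\infty\prec I$. Lemma 1 gives stability for small fixed $\xi$ and all large $L$. ∎

**Lemma 6.** *Let $2\le\kappa<N$. Then $\kappa\le k_*<\infty$. If $N\ge\kappa^2$, then $k_*\le\kappa+1/\kappa$. If $\kappa$ is an integer dividing $N$, then $k_*=\kappa$.*

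*Proof.* The lower bound follows from Lemmas 2 and 5.

Choose $2\le j<N$ and $s\in[0,1)$ with $(1-s)m_j+sm_{j+1}=1/\kappa$. Mix ranks $j$ and $j+1$ with $q=0$, giving the second a weight slightly above $s$. This mixture has $\Phi<1$, so $k_*\le j+s$. In the divisible case $j=\kappa$ and $s=0$.

In general, Cauchy–Schwarz and (11) give

$$1\le\frac{j+s}\kappa\le1+\frac1{4j(j+1)}+\frac{(j+s)^2}{4N^2}\le\frac43 .$$

As $j(j+1)\ge\frac23\kappa^2$, we obtain $j+s\le\kappa+\frac3{8\kappa}+\frac{4\kappa^3}{9N^2}$. ∎

### A.4 Rounding

Assume the hypotheses of Theorem 1, and fix a stable interpolant with $k\le2\kappa$. By Lemma 2, $\kappa\le\bar k\le2\kappa$ and $\mu\ge1/(2\kappa)$. Since $\chi(\lambda)\ge\lambda/B$ and $\tau\ge1$, we also have $t\le B$. Thus $(t,\mu)\in\mathcal R$. Put

$$\Delta=\frac{B^2}\kappa(k-k_*)_++\frac{\kappa(\kappa+B^2)}{N^2}.$$

**Lemma 7.** *Let $(p,q)$ be a finitely supported random pair with $|p|,|q|\le1$ and $\operatorname{Av}q=0$. Suppose $D_1,D_2\ge0$ satisfy*

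$$k/\bar k\ge\operatorname{Av}e^p,\qquad\bar k\mu\ge\operatorname{Av}e^{-p}+D_1,\qquad t\ge\operatorname{Av}e^{-q}+D_2 .$$

*Then $\min(1,D_1+D_2)\le C(v+\Delta)$, where $v=\kappa^{-2}\operatorname{Av}\operatorname{dist}(\bar ke^{p-q},\mathbb Z)$.*

*Proof.* Let $D=\min(1,\max(D_1,D_2))$. We choose a small constant $c_1$, and then $C_1$ and $\kappa_0$ large. We may assume

$$D>C_1\big(v+\kappa(\kappa+B^2)/N^2\big).$$

For $\delta\in(0,1)$ let $z=\bar ke^{p-q-\delta}$. Choose $r\in\{\lfloor z\rfloor,\lfloor z\rfloor+1\}$ at random so that $\xi=\log(r/z)$ has mean zero given $(p,q)$. Then $2\le r\le C\kappa<N$. The conditional variance of $\xi$ is $\log\frac z{\lfloor z\rfloor}\cdot\log\frac{\lfloor z\rfloor+1}z$, so

$$v':=\operatorname{Av}\xi^2\le C\kappa^{-2}\operatorname{Av}\operatorname{dist}(z,\mathbb Z)\le C(v+\delta/\kappa).$$

*Case $D_1\ge D$.* Take $\delta=c_1D$ and the mixture $(r,q)$. Taylor expansion in $\xi$ and (11) give

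$$k'\le ke^{-\delta}(1+Cv')\le ke^{-\delta/2},\qquad t'\le t,$$

$$\bar k\mu'\le\operatorname{Av}e^{-p}+C(\delta+v'+\kappa^2/N^2)<\bar k\mu .$$

*Case $D_2\ge D$.* Take $\delta=c_1D/B^2$ and the mixture $(r,q-\xi)$. Now $re^{q-\xi}=\bar ke^{p-\delta}$, so

$$k'\le ke^{-\delta},\qquad t'\le t-D+Cv'\le t-D/2,$$

$$B^2(\mu'-\mu)\le CB^2(\delta+\kappa^2/N^2)/\kappa<D/2 .$$

In both cases $(t',\mu')\in\mathcal R$, because $r<N$. Lemma 3 gives $\Phi(t',\mu')<1$. Hence $k_*\le ke^{-\delta/2}$, which implies $D\le CB^2(k-k_*)/\kappa$. ∎

### A.5 Proofs of Theorems 1 and 2

Put $p_l=\log(\|W_l\|_F^2/\bar k)$. Then $\operatorname{Av}p_l=0$ and $k_l=\bar ke^{p_l-q_l}$, and (2) becomes

$$k/\bar k=\operatorname{Av}e^{p_l},\qquad\bar k\mu=\operatorname{Av}\,(1+\beta_l)e^{-p_l},\qquad t=\operatorname{Av}\,(1+\alpha_l)e^{-q_l}. \tag{12}$$

With $\Lambda(s)=e^{-s}-1+s\ge0$, it follows that

$$(\bar k\mu-1)+(t-1)=\operatorname{Av}\big[\beta_le^{-p_l}+\alpha_le^{-q_l}+\Lambda(p_l)+\Lambda(q_l)\big]. \tag{13}$$

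**Proof of Theorem 1.** Lemmas 2, 5 and 6 give the bounds on $k_*$, the inequality $k\ge\kappa$, and part 2. The defect bound of part 1 is trivial if $k>2\kappa$, so assume $k\le2\kappa$.

Call a layer *tame* if $|p_l|,|q_l|\le c_0/4$, and *wild* otherwise. Set

$$m=\operatorname{Av}\big[\max(|p_l|,|q_l|)\mathbf 1_{\rm wild}\big],\qquad \mathcal D=\min\big\{1,\ m+\operatorname{Av}[(\alpha_l+\beta_l)\mathbf 1_{\rm tame}]\big\}.$$

Let $\mathcal I$ be the set of $l\in[3,L-3]$ such that every layer $j$ with $|j-l|\le2$ is tame and has $k_j(\alpha_j+\beta_j)\le c_0^2$. Tame layers have $k_j\le C\kappa$. By Markov's inequality, the fraction of layers outside $\mathcal I$ is at most $C(\kappa\mathcal D+1/L)$.

For $l\in\mathcal I$, take $r_l$ from Theorem 3 with $\epsilon^2=\max_{|j-l|\le2}k_j(\alpha_j+\beta_j)$. Otherwise take $r_l=\lceil\kappa\rceil$. Then

$$\operatorname{Av}d_l(r_l)+\operatorname{Av}\operatorname{dist}(k_l,\mathbb Z)\le C(\kappa\mathcal D+1/L). \tag{14}$$

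To apply Lemma 7, we first average out the wild layers. Pick a layer uniformly. Mark it with probability $1$ if it is wild, and with probability $\vartheta=\min(1,8m/c_0)$ if it is tame. If it is unmarked, set $(p,q)=(p_l,q_l)$. If it is marked, let $(p,q)$ be the conditional mean $(\bar p,\bar q)$ of $(p_l,q_l)$ given marking. When $m=0$, nothing is marked.

The probability of marking lies between $\vartheta$ and $Cm$. Since $p_l$ and $q_l$ have mean zero,

$$|\bar p|,|\bar q|\le(1-\vartheta)m/\vartheta\le c_0/8 .$$

Consequently

$$e^{-p_l}\ge e^{-\bar p}\big(1-(p_l-\bar p)\big)+c|p_l|\mathbf 1\{|p_l|>c_0/4\},$$

and likewise for $q_l$. Average these inequalities over the marked layers, and apply Jensen's inequality to $e^{p_l}$. By (12), the hypotheses of Lemma 7 then hold with $D_1+D_2\ge c\mathcal D$.

By (14) and the bound on the marking probability, $v\le C\kappa^{-2}(\kappa\mathcal D+1/L)$. Lemma 7 gives

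$$\mathcal D\le C\Big(\frac{\mathcal D}\kappa+\frac1{\kappa^2L}+\Delta\Big).$$

For $\kappa\ge\kappa_0$, the first term on the right is absorbed into the left side. Substituting into (14) proves part 1. With part 2, this also proves the first bound of part 3.

For the ranks, note that a minimal sequence eventually has $\kappa\le\bar k\le k\le\kappa+1$ and $\Delta\le C/\kappa^2$. Apply Lemma 7 with $(p,q)=(0,0)$, $D_1=\bar k\mu-1$ and $D_2=t-1$. Here $v\le\kappa^{-2}$, so (13) is at most $C/\kappa^2$. Hence

$$\operatorname{Av}\big[(p_l^2+q_l^2)\mathbf 1_{\rm tame}\big]\le C/\kappa^2 .$$

On $\mathcal I$ we have $|r_l-\kappa|\le C+C\kappa(|p_l|+|q_l|)$, and elsewhere $|r_l-\kappa|\le1$. The second bound of part 3 follows. ∎

**Proof of Theorem 2.** Lemmas 2, 5 and 6 give $k\to\kappa$. Lemma 2 then gives $\bar k\to\kappa$, $\mu\to1/\kappa$ and $t\to1$, so (13) tends to zero. For each $\delta>0$, all but $o(L)$ layers therefore have $\alpha_l,\beta_l,|p_l|,|q_l|\le\delta$.

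For small $\delta$, Theorem 3 applies to all but $o(L)$ layers with $\epsilon^2=C\kappa\delta$, and its integer must be $\kappa$. Let $\delta\to0$. ∎

### A.6 Proof of Proposition 1

**Part 1.** Full-batch stability means $\Gamma\preceq I$. It implies $\tau\mu\le1$, and so $k\ge\tau$.

Use the construction of Lemma 5 with a single segment of weights $I_j$ and an equal partition $\pi$ into $j$ parts. Choose signs $s_i$ that sum to zero within each part. Put $\pi'(i)=1$ if $\pi(i)\ne1$, and $\pi'(i)=2$ otherwise. When leaving the segment, take $b_i$ close to $e_{\pi(i)}+s_ie_{\pi'(i)}$ and satisfying the conditions of Lemma 4.

As $L\to\infty$ and then the perturbations vanish,

$$\Gamma_{ii'}\to\frac\tau N\mathbf 1\{\pi(i)=\pi(i')\}(1+s_is_{i'}).$$

This matrix has norm $\tau/j<1$. Inside the segment, $H_c\to I_j/j$, while $G_c$ tends to a diagonal matrix of trace one whose first entry is $1/2$. The limiting cosine is $1/(\sqrt j\|G_c\|_F)<2/\sqrt j$. Both inequalities are strict, so they hold for small fixed perturbations and large $L$.

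**Part 2.** Take a network from Lemma 5. In each segment layer, multiply the incoming weights of one extra, inactive neuron by a large positive number. The $\phi_i$ and $G_b$ do not change, so the network remains stable. The matrix $Z_b$ tends to the projection onto that neuron, on which $G_b$ vanishes. ∎
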